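\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Numerical differentiation of grouped noisy data]{A short proof of the error estimate for numerical differentiation of grouped data with random noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short and self-contained proof is given for the theorem of Cheng, Zhang and Zhong on recovering a function and its derivatives from group means of noisy samples. The proof takes finite differences of integrals over blocks of consecutive groups. One telescoping sum then bounds the derivatives of all orders, with explicit constants, and also yields the unique solvability of the method. No Sobolev interpolation inequality and no absorption argument is needed. Two examples show that two corrections made to the original statement are necessary.
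\end{abstract}

\maketitle

\section{\bf Introduction}

When a function is observed at very many points with strong random noise, it is natural to replace each group of neighbouring samples by its mean. This reduces both the size and the variance of the data. Cheng, Zhang and Zhong \cite{czz} apply Tikhonov regularization of order $k$ to $M$ such means, each formed from $N$ samples of variance $\sigma^2$. Their main result \cite[Theorem 3.8]{czz} bounds the $L^2$ error of the $j$-th derivative, at a prescribed confidence level, by
\[
C_1M^{-(k-j)}+C_2\left(\sigma^2/N\right)^{(k-j)/2k},\qquad 0\le j\le k-1 .
\]
Throughout, references to \cite{czz} are to its arXiv version.

Numerical differentiation by smoothing splines has a long history, see \cite{cw,hs,ra}. Reconstruction from local averages was studied in \cite{chh,hc}. Bounds for a function in terms of its data and one high derivative are known as sampling inequalities. We refer to \cite{ma,wr} for point values, to \cite{pe} for averages, and to the survey \cite{rsz}.

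The proof in \cite{czz} first bounds the error $e$ in terms of $e'$. It then quotes the Sobolev interpolation inequality to bound $e'$ in terms of $e$ and $e^{(k)}$. The outcome is a nonlinear inequality with $\|e'\|$ on both sides, which is solved by distinguishing two cases. Only $j=1$ is written out. A later paper \cite{zcz} treats a related method with $k=2$. There the interpolation inequality is used once to absorb $\|e'\|$ and a second time to estimate it.

In this note the circular estimate is avoided. The classical proof of the interpolation inequality \cite{ad,ni} uses a difference quotient to find, in each short interval, a point where a derivative is small. Our observation is that if the differences are formed from integrals over unions of grid cells, then they involve only the cell averages of $e$. These are exactly the quantities that the Tikhonov functional controls. Hence every $e^{(j)}$ can be estimated directly, without first estimating $e$. The resulting sampling inequality, Lemma \ref{key}, is proved from the fundamental theorem of calculus. It replaces the interpolation inequality, the absorption step, and the spline construction by which \cite{czz} obtains the minimizer. The remaining two ingredients are standard and already occur in \cite{czz}: a Chernoff bound, and a Pythagorean identity which is used there in the proof of unique solvability.

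Section 2 describes the method and proves the sampling inequality. Section 3 proves the main theorem. Section 4, which is not needed for the proof, justifies two corrections to the original statement. One concerns a misprinted mesh size, and the other the limit $\sigma^2/N\to\infty$.

\section{\bf Description of the method and some basic results}

\subsection{Formulation of the problem}
Let $k\ge2$ and $M,N>k$ be integers, and put $L=MN$, $h=1/L$ and $h_M=1/M$. We write $\|\cdot\|_I$ for the norm of $L^2(I)$ and omit $I$ when $I=[0,1]$. A function $y\in H^k(0,1)$ with known end values is observed through
\[
\widetilde y_n=y(nh)+\eta_n,\qquad 1\le n\le L,
\]
where the $\eta_n\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. Everything below also holds under the convention $\eta_L=0$. We fix a number $Q\ge\|y'\|$.

The points $x_i=ih_M$, $0\le i\le M$, are called nodes, and the intervals $(x_{i-1},x_i]$ cells. Let $\widetilde Y$, $Y$ and $\Pi g$ be the step functions whose values on the $i$-th cell are
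\[
\frac1N\sum_{n=(i-1)N+1}^{iN}\widetilde y_n,\qquad
\frac1N\sum_{n=(i-1)N+1}^{iN}y(nh),\qquad
\frac1{h_M}\int_{x_{i-1}}^{x_i}g\,dx ,
\]
respectively. Thus $\Pi$ is the orthogonal projection of $L^2(0,1)$ onto the functions which are constant on each cell. In this notation, the method of \cite{czz} minimizes
\[
\Phi(f)=\|\widetilde Y-\Pi f\|^2+\alpha\|f^{(k)}\|^2,\qquad \alpha>0,
\]
over $\mathcal H=\{f\in H^k(0,1): f(0)=y(0),\ f(1)=y(1)\}$, and the noise statistic of \cite{czz} is $\triangle_M=\|\widetilde Y-Y\|$.

\subsection{Some results on local averages}
Let $I$ be a compact interval, $u\in H^1(I)$ and $\xi\in I$. Since $|u(x)-u(\xi)|\le|I|^{1/2}\|u'\|_I$ on $I$, we have
\begin{equation}\label{basic}
\|u-u(\xi)\|_I\le|I|\,\|u'\|_I .
\end{equation}
For $g\in H^1(0,1)$ this gives
\begin{equation}\label{steps}
\|g-\Pi g\|\le h_M\|g'\|,\qquad \|Y-\Pi y\|\le Qh .
\end{equation}
The first bound holds because $g$ attains its average on each cell. For the second, let $y_h=y(nh)$ on $((n-1)h,nh]$. Then $Y=\Pi y_h$ and $\|y_h-y\|\le h\|y'\|$.

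The next lemma is the main step of the proof.

\begin{lemma}\label{key}
Let $\ell\le1$ be a positive integer multiple of $kh_M$. For all $g\in H^k(0,1)$ and $0\le j\le k-1$,
\begin{equation}\label{sampling}
\ell^j\|g^{(j)}\|\le\sqrt2\left((2k)^k\|\Pi g\|+\ell^k\|g^{(k)}\|\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $t=\ell/k$, and let $I=[a,a+\ell]\subset[0,1]$, where $a$ is a node. For $0\le r\le k-1$, integration in $s_1,\dots,s_r$ gives
\[
\int_{[0,t]^{r+1}}g^{(r)}(a+s_0+\dots+s_r)\,ds
=\sum_{i=0}^r(-1)^{r-i}\binom ri\int_{a+it}^{a+(i+1)t}g\,dx .
\]
As $g^{(r)}$ is continuous, the left side equals $t^{r+1}g^{(r)}(\xi)$ for some $\xi\in I$. On the right side all limits of integration are nodes, so $g$ may be replaced by $\Pi g$. By the Cauchy--Schwarz inequality, $t^{r+1}|g^{(r)}(\xi)|\le2^rt^{1/2}\|\Pi g\|_I$. Now \eqref{basic} with $u=g^{(r)}$ yields
\[
\ell^r\|g^{(r)}\|_I-\ell^{r+1}\|g^{(r+1)}\|_I
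\le\ell^{r+1/2}|g^{(r)}(\xi)|\le\sqrt k\,(2k)^r\|\Pi g\|_I .
\]
Sum over $r=j,\dots,k-1$. The left side telescopes, and since $\sqrt k\le2k-1$ we obtain
\[
\ell^j\|g^{(j)}\|_I\le(2k)^k\|\Pi g\|_I+\ell^k\|g^{(k)}\|_I .
\]
Apply this to those of $[0,\ell],[\ell,2\ell],\dots$ which lie in $[0,1]$, and to $[1-\ell,1]$. Almost every point of $[0,1]$ is covered once or twice, so the triangle inequality for the Euclidean norm gives \eqref{sampling}.
\end{proof}

\section{\bf Main theoretical results}

We begin with the unique solvability, which comes together with the basic error bound.

\begin{theorem}\label{solv}
The functional $\Phi$ has exactly one minimizer $f_*$ in $\mathcal H$, and the error $e=f_*-y$ satisfies
\begin{equation}\label{energy}
\|\Pi e\|^2+\alpha\|e^{(k)}\|^2\le2\triangle_M^2+2Q^2h^2+\alpha\|y^{(k)}\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The linear map $Tg=(\Pi g,\sqrt\alpha\,g^{(k)})$ from $H^k$ to $L^2\times L^2$ is bounded, and it is bounded below by Lemma \ref{key} with $\ell=kh_M$. So $T$ is injective and $T\mathcal H$ is a closed affine subspace. Since $\Phi(f)$ is the squared distance from $Tf$ to $(\widetilde Y,0)$, there is a unique minimizer, and $Tf_*$ is the orthogonal projection of that point onto $T\mathcal H$. By Pythagoras' theorem,
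\[
\|Te\|^2=\Phi(y)-\Phi(f_*)\le\|\widetilde Y-\Pi y\|^2+\alpha\|y^{(k)}\|^2 .
\]
Finally, $\|\widetilde Y-\Pi y\|\le\triangle_M+Qh$ by \eqref{steps}.
\end{proof}

The only random term on the right of \eqref{energy} is $\triangle_M$. The function $z\exp(1-z)$ decreases from $1$ to $0$ on $(1,\infty)$. For $0<p<1$, let $\bar z_{M,p}>1$ be the point where it equals $p^{2/M}$. As $p^{2/M}\ge p$, we have $\bar z_{M,p}\le\bar z_{2,p}$. The following is the Chernoff bound of \cite[Lemma 3.5]{czz}, evaluated directly at $\bar z_{M,p}$.

\begin{lemma}\label{chi}
The event $E=\{\triangle_M^2\le\bar z_{M,p}\sigma^2/N\}$ has probability at least $1-p$.
\end{lemma}

\begin{proof}
The $M$ values of $\widetilde Y-Y$ are independent centred Gaussian variables of variance at most $\sigma^2/N$. Hence $\triangle_M^2\le\sigma^2X/(MN)$ with $X\sim\chi^2(M)$. For $z=\bar z_{M,p}$ and $s=(z-1)/(2z)$, Markov's inequality gives
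\[
\mathbb P(X>Mz)\le\frac{\mathbb E\exp(sX)}{\exp(sMz)}
=\frac{(1-2s)^{-M/2}}{\exp(sMz)}=\bigl(z\exp(1-z)\bigr)^{M/2}=p .\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $0<p<1$, $\bar c>0$ and $\alpha=\bar c\sigma^2/N$. With probability at least $1-p$, we have $\triangle_M^2\le\bar z_{M,p}\sigma^2/N$ and all of the following estimates.

{\rm(i)} The error $e=f_*-y$ satisfies
\begin{align}
\|e^{(k)}\|&\le\sqrt{\frac{2\bar z_{M,p}}{\bar c}+\frac{2Q^2h_M^2}{\bar cN\sigma^2}+\|y^{(k)}\|^2},\label{top}\\
\|e\|&\le h_M\|e'\|+\sqrt{\frac{2\bar z_{M,p}\sigma^2+\bar c\sigma^2\|y^{(k)}\|^2}{N}+\frac{2Q^2h_M^2}{N^2}} .\label{bottom}
\end{align}

{\rm(ii)} Assume $\sigma^2\ge h_M^2/N$, and let $0\le j\le k-1$. If $\sigma^2/N\le1$, or $j=0$, or $k=2$, then
\begin{equation}\label{final}
\|e^{(j)}\|\le C_1h_M^{k-j}+C_2\left(\frac{\sigma^2}{N}\right)^{(k-j)/2k}.
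\end{equation}
In the remaining case, \eqref{final} holds with its last term multiplied by $(\sigma^2/N)^{j/2k}$. The constants do not depend on $h_M$, $\sigma$ or $N$. One may take
\[
C_1=\sqrt2\,k^kR,\quad C_2=\sqrt2\bigl(1+(4k)^k\sqrt{\bar c}\bigr)R,\quad
R=\sqrt{\frac{2(\bar z_{2,p}+Q^2)}{\bar c}+\|y^{(k)}\|^2}.
\]
\end{theorem}

\begin{proof}
We work on the event $E$ of Lemma \ref{chi}. Let $R_0$ be the right side of \eqref{top}. Since $h=h_M/N$, the right side of \eqref{energy} is at most $\alpha R_0^2$, so
\begin{equation}\label{two}
\|e^{(k)}\|\le R_0,\qquad\|\Pi e\|\le\sqrt\alpha\,R_0 .
\end{equation}
By \eqref{steps} we have $\|e\|\le h_M\|e'\|+\|\Pi e\|$, and (i) follows.

Under the assumption of (ii), $R_0\le R$. Put $\delta=\sigma/\sqrt N$ and $\tau=\min\{1,\delta^{1/k}\}$. Let $\ell$ be the largest integer multiple of $kh_M$ not exceeding $\max\{kh_M,\tau\}$. Then
\[
\tau/2\le\ell\le\max\{kh_M,\tau\}\le1 .
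\]
Inserting \eqref{two} into Lemma \ref{key} and using $\tau^k\le\delta$, we get
\begin{align*}
\|e^{(j)}\|&\le\sqrt2\,R\left((4k)^k\sqrt{\bar c}\,\delta\tau^{-j}+(kh_M)^{k-j}+\tau^{k-j}\right)\\
&\le C_1h_M^{k-j}+C_2\,\delta\tau^{-j}.
\end{align*}
Since $\delta\tau^{-j}=\delta^{(k-j)/k}\max\{1,\delta^{j/k}\}$, this proves (ii), except when $k=2$, $j=1$ and $\delta>1$. In that case $e'$ has a zero, because $e(0)=e(1)=0$, and \eqref{basic} gives $\|e'\|\le\|e''\|\le R\le C_2\delta^{1/2}$.
\end{proof}

\begin{remark}\label{compare}
Theorem 3.8 of \cite{czz} is stated for $p<0.37$, and with larger numerical constants in \eqref{top} and \eqref{bottom}. Its $Q$ is described as a bound for $\|f'\|$ over all $f\in H^k(0,1)$, whereas we need the bound only for $f=y$. Apart from these improvements there are two differences.
\begin{enumerate}
\item In \cite{czz} the first term of \eqref{bottom} is printed as $h\|e'\|$. This is a misprint for $h_M\|e'\|$, to which the proof there also switches. With $h=1/L$ the estimate is false, see Example \ref{ex1}.
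\item In \cite{czz}, \eqref{final} is stated with no upper bound on $\sigma^2/N$, but the proof assumes $\|e\|\le1$. For $k\ge3$ and $j\ge1$ the unrestricted statement is false, see Example \ref{ex2}. Theorem \ref{main} gives \eqref{final} on every range $\sigma^2/N\le B$, $B\ge1$, with $C_2\sqrt B$ in place of $C_2$. The case $\|e\|\le1$ is covered too: if $\delta>1$, then $\ell\ge1/2$ in the proof above, and Lemma \ref{key} gives $\|e^{(j)}\|\le\sqrt2((4k)^k+R)$, so \eqref{final} holds with this number as $C_2$.
\end{enumerate}
\end{remark}

\begin{remark}
For fixed $\sigma$, the two terms of \eqref{final} balance when $M$ is of order $L^{1/(2k+1)}$, and the bound is then $\mathcal O(L^{-(k-j)/(2k+1)})$ for every $j$. For $k=2$ this is the choice recommended in \cite{czz}.
\end{remark}

\section{\bf Examples}

The following examples show that neither correction in Remark \ref{compare} can be avoided.

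\begin{example}\label{ex1}
Fix $M$, $\sigma$, $\bar c$ and $p<0.37$, and let $N\to\infty$. The functions $y_1=0$ and $y_2=\sin(2\pi Mx)$ have the same end values and the same group means, and $Q=2\pi M$ serves for both. With the same noise they therefore produce the same $f_*$. Put $e_i=f_*-y_i$. By Theorem \ref{main}, on an event of probability at least $0.9$, both $\|e_1'\|$ and $\|e_2'\|$ are bounded independently of large $N$.

Suppose that \eqref{bottom}, even with the constants of \cite{czz}, held with $1/L$ in place of the factor $h_M$ in its first term. Then with probability at least $0.9-2p>0$, both $\|e_1\|$ and $\|e_2\|$ would be $\mathcal O(N^{-1/2})$. This contradicts $\|e_1-e_2\|=1/\sqrt2$.
\end{example}

\begin{example}\label{ex2}
Let $k\ge3$, $1\le j\le k-1$ and $y=0$, so that $e=f_*$. Fix $M$ and $N$, and let $\sigma\to\infty$. Let $V_d$ be the space of polynomials of degree at most $d$ which vanish at $0$ and $1$. Since $\dim V_{k-1}>\dim V_{k-2}$, there is a nonzero $q\in V_{k-1}$ with $\Pi q\perp V_{k-2}$. Lemma \ref{key} shows that $\Pi q\ne0$, so we may assume $\|\Pi q\|=1$. The function $\lambda\mapsto\Phi(f_*+\lambda q)$ is minimal at $0$ and $q^{(k)}=0$. Hence
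\[
\langle e,\Pi q\rangle=\langle\widetilde Y,\Pi q\rangle=c\sigma Z,
\]
where $Z\sim\mathcal N(0,1)$ and $c>0$ does not depend on $\sigma$.

If $j=1$, put $w=0$. Otherwise let $w\in V_{j-1}$ interpolate $e$ at $j$ distinct points of $[0,1]$, including $0$ and $1$. By Rolle's theorem, each derivative of $e-w$ of order $0,\dots,j-1$ has a zero. Applying \eqref{basic} $j$ times, we find
\[
\|e^{(j)}\|\ge\|e-w\|\ge|\langle e-w,\Pi q\rangle|=c\sigma|Z| .
\]
The right side of \eqref{final} is $o(\sigma)$. So for any $C_1,C_2$ independent of $\sigma$, the probability that \eqref{final} holds tends to $0$. For the same reason, the factor $(\sigma^2/N)^{j/2k}$ in Theorem \ref{main}(ii) cannot be replaced by a smaller power of $\sigma^2/N$.
\end{example}

\end{document}
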